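\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cp}{\mathrm{Cap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Risk of Least Squares at a Fixed Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Least Squares estimation of a convex subset of the unit ball of $\R^d$, $d\ge6$, from $n$ support function measurements with Gaussian noise, under squared loss capped at one. The known lower bound $\tilde\Omega(n^{-2/(d-1)})$ uses sets that change with $n$. For uniformly random directions we determine how much of it can hold at a single set. Given a nonincreasing sequence $\beta_n>0$, some fixed set has risk at least $\beta_n$ for all large $n$ if and only if $\sum_n n^{2/(d-1)-1}\beta_n<\infty$. The proof shows that, uniformly over all such sets and up to an error polynomially smaller than the worst-case risk, Least Squares is a deterministic proximal step for a curvature integral. The assumption on the directions cannot be dropped: for some well-separated designs, the Euclidean ball itself has risk of order $n^{-2/(d-1)}$.
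\end{abstract}

\paragraph{Keywords} Least squares, support function, non-Donsker regime, Gaussian width, proximal map

\section{Introduction and main results}

Let $K\subset\R^d$ be an unknown nonempty compact convex set with support function $h_K(u)=\max_{x\in K}\langle x,u\rangle$. We observe
\[
Y_i=h_K(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where $X_1,\dots,X_n\in\Sd$ and the errors are i.i.d.\ $N(0,1)$, independent of the $X_i$. Except in Theorem~\ref{thm:design}, the design is \emph{uniform}, meaning that the $X_i$ are i.i.d.\ from the uniform distribution $\PP$ on $\Sd$. Their empirical distribution is $\PP_n$. Write $\HH$ for the cone of all support functions and $\mathcal C(1)$ for the nonempty compact convex subsets of the unit ball $B_d$. The Least Squares Estimator (LSE) is any measurable choice of
\[
\hat h_n\in\argmin_{f\in\HH}\sum_{i=1}^n (Y_i-f(X_i))^2,
\]
and its risk at $K\in\mathcal C(1)$ is
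\begin{equation}\label{eq:risk}
\Ri_n(K):=\E\min\{1,\|\hat h_n-h_K\|_{\QQ}^2\},\qquad \QQ\in\{\PP,\PP_n\}.
\end{equation}
Here $\|\cdot\|_{\QQ}$ is the $L^2(\QQ)$ norm, and all our statements hold for both choices of $\QQ$. The cap in \eqref{eq:risk} is active only with exponentially small probability. We include it because the set of minimizers is unbounded when the design falls in an open hemisphere.

Throughout, $d\ge6$ and $D:=d-1$. The entropy of bounded support functions then grows like $\eps^{-D/2}$ with $D/2>2$. This is the non-Donsker regime, where \citet{BM} showed that minimum contrast estimators can miss the minimax rate. \citet{GKM} bounded the squared error of the LSE by $n^{-2/D}$, while the minimax rate is $n^{-4/(D+4)}$ \citep{Gun}. \citet{KRG} proved that the worst-case risk is at least $n^{-2/D}$ up to logarithmic factors; see \citet{KGGS} for convex regression. Their hard set is a polytope with about $\sqrt n$ vertices, so it changes with the sample size. We ask how slow the LSE can be when $K$ stays fixed.

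The closest results are those of \citet{CZ} on bounded convex regression over the cube $[0,1]^D$. They prove that the risk is $o(n^{-2/D})$ at each fixed strongly convex function with Lipschitz gradient, and polynomially smaller if the Hessian is H\"older continuous. For every $\zeta>0$ they construct a fixed function with risk at least $cn^{-2/D}(\log n)^{-1-\zeta}$. \citet{Wang} removes the logarithms from the worst-case bounds in convex regression. For Lipschitz regression, the same paper finds a fixed function within a factor $\log n\,(\log\log n)^2$ of the worst case. To our knowledge, it was not known in any of these models whether a logarithmic loss is necessary.

We show that it is necessary for support functions, and Theorem~\ref{thm:test} gives the exact threshold. This requires an upper bound at every convex set, with no smoothness or curvature assumption. We obtain it by computing the LSE to first order.

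For $f\in\HH$, let $A_f(u)$ be the Hessian at $u\in\Sd$ of the $1$-homogeneous extension of $f$, restricted to $u^\perp$. By Aleksandrov's theorem it exists almost everywhere. Its eigenvalues are the principal radii of curvature. Define
\begin{equation}\label{eq:Phi}
\Phi(f):=\int(\det A_f)^{1/D}\,d\PP,\qquad
\Phi_\mu(h):=\max_{f\in\HH}\Big\{\Phi(f)-\frac{\|f-h\|_{\PP}^2}{2\mu}\Big\}\quad(\mu>0).
\end{equation}
The maximizer exists and is unique (Lemma~\ref{lem:basic}), and we denote it by $T_\mu h$. Thus $T_\mu$ is the proximal map \citep{Mor} of the convex functional $-\mu\Phi$ on $\HH$.

\begin{theorem}\label{thm:prox}
Let $d\ge6$, let the design be uniform, and put $\alpha=1/(26D^2)$. There are constants $\kappa,C\in(0,\infty)$, depending only on $d$, such that with $\mu_n=\kappa n^{-2/D}$, for all $n\ge1$ and all $K\in\mathcal C(1)$,
\begin{align}
\E\min\{1,\|\hat h_n-T_{\mu_n}h_K\|_{\QQ}^2\}&\le Cn^{-2/D-2\alpha},\label{eq:prox}\\
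\big|\Ri_n(K)-\|T_{\mu_n}h_K-h_K\|_{\PP}^2\big|&\le Cn^{-2/D-\alpha}.\label{eq:proxrisk}
\end{align}
\end{theorem}

The same constant $\kappa$ serves for every $n$, and the error is polynomially small. We can therefore add up the risks at different sample sizes.

\begin{corollary}\label{cor:sum}
In the setting of Theorem~\ref{thm:prox}, for all $n\ge1$ and $K\in\mathcal C(1)$,
\begin{equation}\label{eq:sum}
\Big|\sum_{m\ge n}m^{2/D-1}\Ri_m(K)-D\kappa\big(\Phi_{\mu_n}(h_K)-\Phi(h_K)\big)\Big|\le C(d)\,n^{-\alpha}.
\end{equation}
Moreover, $\sum_{m\ge1}m^{2/D-1}\Ri_m(K)\le C(d)$, and $\Ri_n(K)=o(n^{-2/D})$ for each fixed $K\in\mathcal C(1)$.
\end{corollary}

\subsection{The ideas behind the proofs}

The error of an LSE is governed by local Gaussian widths \citep{Cha}. For $D>4$, almost all of the width comes from perturbations at the scale of the spacing between design points. Affine invariance then suggests that a tiny neighborhood of $f$ has width about $\kappa n^{-2/D}\Phi(f)$. \citet{CZ} identified this leading term, on the cube, at a fixed strongly convex function with Lipschitz gradient. If it is valid uniformly, the LSE must trade the reward $\mu_n\Phi(f)$ against the cost $\frac12\|f-h_K\|_{\PP}^2$, which is the problem in \eqref{eq:Phi}.

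The main work is to obtain a polynomial error uniformly in $f$. In a flat Poisson model, let $\gamma(b)$ be the best correlation with the noise, per unit volume, of a function bounded by $b$ whose Hessian is at least $-I$. We prove that
\[
\gamma(2b)\le\gamma(b)+Cb^{1-D/4}.
\]
To do so, we cover the functions of amplitude $2b$ by balls of radius $b$ and subtract the center of a ball. This changes the Hessian constraint by a measure of total mass zero, and the change disappears when maximizers are averaged over translations. Averaging of translated fits in a Poisson model is also used by \citet{CZ}. A second average, over small rotations, reduces an arbitrary support function to one with a nearly constant Hessian on most small caps.

\subsection{Discussion: the hard polytopes, revisited}

\citet{KPR} showed, under general conditions, that suboptimality of the LSE is caused by bias. Theorem~\ref{thm:prox} identifies the systematic error at the scale of the worst case: it is $T_{\mu_n}h_K-h_K$.

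Corollary~\ref{cor:sum} says that the normalized risk $m^{2/D}\Ri_m(K)$ has a bounded integral with respect to $\log m$. For the polytopes of \citet{KRG} we can compute this integral. Every polytope has $\Phi=0$, and $\Phi(f)\le\int f\,d\PP$ gives $T_\mu1=1+\mu$ and $\Phi_\mu(1)=1+\mu/2$. Since $\Phi_\mu$ is continuous, every polytope in $\mathcal C(1)$ that is close enough to $B_d$, depending on $n$, has tail sum $D\kappa+O(n^{-\alpha})$ in \eqref{eq:sum}. The choice of the vertices only determines the sample sizes at which this total is incurred.

We have not optimized $\alpha$. Theorem~\ref{thm:prox} does not determine risks smaller than $n^{-2/D-2\alpha}$, and we do not treat convex regression on domains with boundary.

\section{Application: the slowest rates at a fixed convex set}

Our main lower bound shows that the summability in Corollary~\ref{cor:sum} is the only obstruction.

\begin{theorem}\label{thm:test}
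Let $d\ge6$ and let the design be uniform. For a nonincreasing sequence $\beta_n>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] There is $K\in\mathcal C(1)$ such that $\Ri_n(K)\ge\beta_n$ for all large $n$.
\item[(b)] $\sum_{n\ge1}n^{2/(d-1)-1}\beta_n<\infty$.
\end{enumerate}
When (b) holds, $K$ can be taken to be a body of revolution with a $C^2$ support function and all principal radii of curvature in $[1/2,3/2]$.
\end{theorem}

In particular, a lower bound $cn^{-2/(d-1)}(\log n)^{-\zeta}$, of the form proved by \citet{KRG}, can hold at one set for all large $n$ exactly when $\zeta>1$. Even $n^{-2/(d-1)}/(\log n\log\log n)$ is impossible. Our construction puts oscillations of different wavelengths on disjoint bands, following the slab constructions of \citet{Wang} and \citet{CZ}.

The results of \citet{GKM} concern deterministic, evenly spread directions, and \citet{KRG} note that their lower bound extends to well-separated designs. They also suggest, in their Section~1.1, that the LSE may attain the minimax rate at the ``complex'' function of their construction, which here is the ball. The next theorem shows that this cannot hold for all well-separated designs. It also shows that Corollary~\ref{cor:sum} does not extend to all such designs.

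\begin{theorem}\label{thm:design}
Let $d\ge6$. There are $c,C>0$, depending only on $d$, with the following property. For every large $n$ there are deterministic $X_1,\dots,X_n\in\Sd$, with pairwise distances at least $cn^{-1/(d-1)}$ and covering radius at most $Cn^{-1/(d-1)}$, for which
\[
cn^{-2/(d-1)}\le \Ri_n(B_d)\le Cn^{-2/(d-1)}.
\]
\end{theorem}

\section{Proofs}

\paragraph{Notation}
The constants $c,C,C_1,\dots$ are positive and depend only on $d$. We write $\|\cdot\|=\|\cdot\|_{\PP}$, $\|\cdot\|_n=\|\cdot\|_{\PP_n}$ and
\[
\lambda=n^{-2/D},\qquad Z_n(f)=\frac1n\sum_{i=1}^n\xi_if(X_i).
\]
The class $\HH(R)$ consists of the support functions of subsets of $RB_d$. The open ball of radius $r$ about the origin of $\R^D$ is $U_r$, and $\omega$ is the area of $\Sd$. For a matrix, $|A|$ is the operator norm. Inequalities between Hessians are meant in the sense of distributions.

For $u\in\Sd$ and $y\in u^\perp\cong\R^D$, put
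\[
\pi_u(y)=\frac{u+y}{\sqrt{1+|y|^2}},\qquad f^u(y)=\sqrt{1+|y|^2}\,f(\pi_u(y)).
\]
Thus $f^u(y)$ is the homogeneous extension of $f$ at $u+y$. Convexity is a local property, so $f\in\HH$ if and only if each point of the sphere has a neighborhood on which some chart function $f^u$ is convex. All our classes are separable in the uniform norm, so expected suprema are limits of expected maxima over finite subclasses.

We use two standard facts.
\begin{enumerate}
\item[(F1)] The class $\HH(2)$, and the class of convex $1$-Lipschitz functions $U_1\to[-1,1]$, have uniform $\eps$-nets of log-cardinality at most $C\eps^{-D/2}$ \citep{Bro}. Since $D>4$, Dudley's bound and Gaussian concentration give, for either class, any points $x_i$ and any weights $|t_i|\le1$,
\[
\Big(\E\sup_f\Big|\sum_{i\le N}\xi_it_if(x_i)\Big|^2\Big)^{1/2}\le CN^{1-2/D}.
\]
\item[(F2)] If $x_1,\dots,x_N$ are i.i.d.\ and the functions in $\V$ are bounded by $b$, then $\sup_{v\in\V}\sum_{i\le N}\xi_iv(x_i)$ is sub-Gaussian about its mean with parameter $Cb\sqrt N$. This follows from Gaussian concentration given the $x_i$, and bounded differences for the conditional mean \citep{BLM}.
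\end{enumerate}

In the proofs of Theorems~\ref{thm:prox} and~\ref{thm:design} we may take $n$ large. Write $h=h_K$. Section~\ref{sec:reduction} shows that we may also drop the cap on the loss and replace the LSE by a maximizer $\hat h$ over $\HH(2)$ of
\[
J_n(f):=Z_n(f)-\tfrac12\|f-h\|_n^2.
\]
From $J_n(\hat h)\ge J_n(h)$ and (F1), for any design,
\begin{equation}\label{eq:crude}
\E\|\hat h-h\|_n^2\le C\lambda.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:prox}}

We work with the scales
\begin{equation}\label{eq:scales}
\delta=n^{-1/(13D)},\qquad \lambda=\delta^{26},\qquad \eta=\delta^{24},\qquad r=\delta^{10},\qquad s=\delta^9.
\end{equation}
Note that $\delta^{1/D}=n^{-2\alpha}$. For $f\in\HH$ define
\[
\V(f)=\{v:f+v\in\HH,\ \|v\|_\infty\le\eta\},\qquad S(f)=\sup_{v\in\V(f)}Z_n(v),\qquad W(f)=\E S(f).
\]
Let $m_d=\dim SO(d)$. Fix a smooth probability density $\varrho$ on $SO(d)$, invariant under inversion and supported in $\{|\theta-I|\le s\}$, with $\varrho\le Cs^{-m_d}$ and $|\nabla\varrho|\le Cs^{-m_d-1}$. Put
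\[
f_s(u)=\int f(\theta u)\varrho(\theta)\,d\theta.
\]
This operation maps each $\HH(R)$ into its smooth members. The next lemma is proved in the Appendix.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $f\in\HH(2)$ and $g=f_s$. Then $\Phi(g)\ge\Phi(f)$, $W(g)\ge W(f)$ and $\|f-g\|^2\le Cs^3$. Moreover, the oscillation
\[
o(u):=\sup_{|y|\le2r}|\nabla^2g^u(y)-A_g(u)|
\]
satisfies $\int o\,d\PP\le Cr/s$.
\end{lemma}

Our main estimate is proved in Section~\ref{sec:width}.

\begin{lemma}[Local width]\label{lem:width}
There is $\kappa=\kappa(d)\in(0,\infty)$ such that, for all large $n$ and all $f\in\HH(2)$,
\[
|W(f_s)-\kappa\lambda\Phi(f_s)|\le C\lambda\delta^{1/D}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Let $\mu=\kappa\lambda$, $p=T_\mu h$ and $J(f)=\mu\Phi(f)-\frac12\|f-h\|^2$. By Lemma~\ref{lem:basic}, $\|p-h\|^2\le C\lambda$ and $p\in\HH(3/2)$ for large $n$.

We first bound $\E J_n(\hat h)$ from below. The functions $p_s+v$ with $v\in\V(p_s)$ belong to $\HH(2)$, and $\E Z_n(p_s)=0$. Lemmas~\ref{lem:smooth} and~\ref{lem:width}, with $s^3=\lambda\delta$ and $\eta^2\le\lambda\delta$, give
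\begin{equation}\label{eq:Jlow}
\E J_n(\hat h)\ge W(p_s)-\tfrac12(\|p_s-h\|+\eta)^2\ge J(p)-C\lambda\delta^{1/D}.
\end{equation}

Next we compare the two norms. For a fixed $v$ with $|v|\le4$, the event $|\|v\|_n-\|v\||>t$ implies $|\|v\|_n^2-\|v\|^2|>t\max\{t,\|v\|\}$. By Bernstein's inequality it has probability at most $2e^{-cnt^2}$. Put
\[
\Delta:=\sup_{f,f'\in\HH(2)}\big|\|f-f'\|_n-\|f-f'\|\big|+\sup_{f\in\HH(2)}\|f-f_s\|+\eta.
\]
A union bound over pairs in a uniform $n^{-2/(D+4)}$-net yields
\begin{equation}\label{eq:Delta}
\E\Delta^2\le C\big(n^{-4/(D+4)}+s^3+\eta^2\big)\le C\lambda\delta.
\end{equation}

Now let $\N\subset\HH(2)$ be a uniform $\eta$-net with $\log|\N|\le C\eta^{-D/2}$, and set
\[
\Xi=\max_{g\in\N}Z_n(g)+\max_{g\in\N}\big(S(g)-W(g)\big).
\]
The entropy of $\N$ at scale $t$ is at most $C\max\{t,\eta\}^{-D/2}$. Dudley's bound for the first maximum and (F2) for the second give
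\begin{equation}\label{eq:Xi}
\E\Xi\le Cn^{-1/2}\eta^{1-D/4}=C\lambda(\lambda/\eta)^{D/4-1}\le C\lambda\delta^{1/2}.
\end{equation}
Choose $g\in\N$ with $\|\hat h-g\|_\infty\le\eta$. By the two lemmas,
\[
Z_n(\hat h)\le Z_n(g)+S(g)\le\Xi+W(g_s)\le\Xi+\mu\Phi(g_s)+C\lambda\delta^{1/D}.
\]
Also $\|g_s-h\|\le\|\hat h-h\|_n+\Delta$. Hence
\[
J(g_s)\ge J_n(\hat h)-\Xi-\Delta\|\hat h-h\|_n-\tfrac12\Delta^2-C\lambda\delta^{1/D}.
\]
Taking expectations and using \eqref{eq:crude} and \eqref{eq:Jlow}--\eqref{eq:Xi}, we get $\E J(g_s)\ge J(p)-C\lambda\delta^{1/D}$. Lemma~\ref{lem:basic}(iii) gives $J(p)-J(g_s)\ge\frac12\|g_s-p\|^2$. Since $\|\hat h-p\|_{\QQ}\le\|g_s-p\|+\Delta$, this proves \eqref{eq:prox}.

Finally, $p$ is deterministic, so $\E\|p-h\|_{\QQ}^2=\|p-h\|^2\le C\lambda$. The triangle inequality now gives \eqref{eq:proxrisk}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sum}}

Put $e_m=\|T_{\mu_m}h-h\|^2\le Cm^{-2/D}$ and $t_m=1/(2\mu_m)$. Using the maximizer for each of $\mu_m,\mu_{m+1}$ as a candidate for the other,
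\[
(t_{m+1}-t_m)e_{m+1}\le\Phi_{\mu_m}(h)-\Phi_{\mu_{m+1}}(h)\le(t_{m+1}-t_m)e_m.
\]
In particular, $e_m$ is nonincreasing. We have $\Phi(h)\le\Phi_{\mu_m}(h)\le\Phi(T_{\mu_m}h)\le C$, and $T_{\mu_m}h\to h$ uniformly. By upper semicontinuity, $\Phi_{\mu_m}(h)\to\Phi(h)$. Since $t_{m+1}-t_m=(D\kappa)^{-1}m^{2/D-1}(1+O(1/m))$, summation gives
\[
\sum_{m\ge n}m^{2/D-1}e_m=D\kappa\big(\Phi_{\mu_n}(h)-\Phi(h)\big)+O(1/n).
\]
By \eqref{eq:proxrisk}, replacing $e_m$ with $\Ri_m(K)$ costs at most $C\sum_{m\ge n}m^{-1-\alpha}\le Cn^{-\alpha}$. This proves \eqref{eq:sum}, and the case $n=1$ gives the uniform bound. By monotonicity,
\[
n^{2/D}e_n\le C\sum_{n/2\le m\le n}m^{2/D-1}e_m\longrightarrow0,
\]
which together with \eqref{eq:proxrisk} gives the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:test}}

Corollary~\ref{cor:sum} shows that (a) implies (b). Assume (b).

\paragraph{The body.}
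Let $M\ge3$ be an integer with $M^{2D\alpha}>2$, to be fixed below in terms of $d$. Until then, constants do not depend on $M$. Put $\ell_k=M^{-k}$ and $n_k=M^{2Dk}$, so that $n_k^{-2/D}=\ell_k^4$. Summing (b) over the blocks $[n_k/2,n_k]$ shows that $\sum_k\beta_{n_k}\ell_k^{-4}<\infty$. Hence there is a summable sequence $a_k>0$ with
\begin{equation}\label{eq:ak}
a_k\ell_k^4/\beta_{n_k}\to\infty,\qquad \tfrac12\le a_{k+1}/a_k\le2.
\end{equation}
The second property is obtained by convolving with $2^{-|k|}$. It implies that $\ell_k=o(a_k)$ and $n_k^{-\alpha}=o(a_k)$.

Choose $\eps_k\downarrow0$ so slowly that $w_k=a_k/\eps_k^2$ is still summable. For $k\ge k_0$, with $k_0$ large, we have $w_k\ge\ell_k$, and we can choose disjoint open intervals $I_k\subset[-1/2,1/2]$ of length $w_k$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\phi\le0$. Let $\phi_k$ be a sum of $\lfloor w_k/\ell_k\rfloor$ translates of $\eps_k\ell_k^2\phi(\cdot/\ell_k)$ with disjoint supports in $I_k$. Set
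\[
g_k(u)=\phi_k(u_1),\qquad h_k=1+\sum_{k_0\le j\le k}g_j,\qquad h=\lim_kh_k.
\]
The limit exists in $C^2$, because the supports are disjoint and $\eps_k\to0$. On the band $\{u_1\in I_k\}$, the matrix $A_h$ has the eigenvalue $x=1+\phi_k-u_1\phi_k'$ with multiplicity $D-1$, and the eigenvalue $x+(1-u_1^2)\phi_k''$. Both are $1+O(\eps_k)$, so they lie in $[1/2,3/2]$ if $k_0$ is large. Since $h\le1$, we have $h=h_K$ for a body $K\in\mathcal C(1)$ of the required kind. Likewise $h_k\in\HH$.

\paragraph{Three estimates.}
First, $\|g_j\|^2\le Ca_j\ell_j^4$, so \eqref{eq:ak} gives
\begin{equation}\label{eq:tail}
\|h-h_{k-1}\|\le C\sqrt{a_k}\,\ell_k^2,\qquad\|h-h_k\|\le CM^{-2}\sqrt{a_k}\,\ell_k^2.
\end{equation}

Second, for $D$ numbers in $[1/2,3/2]$, the arithmetic mean exceeds the geometric mean by at least $c(\max-\min)^2$. Also $D^{-1}\int\tr A_{1+g_k}\,d\PP=\int(1+g_k)\,d\PP\le1$. As the bands are disjoint,
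\begin{equation}\label{eq:gap}
\Phi(h_{k-1})-\Phi(h_k)=1-\Phi(1+g_k)\ge c\int\phi_k''(u_1)^2\,d\PP\ge c_1a_k.
\end{equation}

Third, let $N_k=D^{-1}(\det A_{h_k})^{1/D}A_{h_k}^{-1}$. For every $A\succeq0$, the AM--GM inequality gives $(\det A)^{1/D}\le\tr(N_kA)$, with equality at $A=A_{h_k}$. For smooth $f$, the matrix $A_f$ is the spherical Hessian of $f$ plus $fI$. Integrating by parts twice,
\[
\Phi(f)\le\int G_kf\,d\PP,\qquad G_k:=\operatorname{div}\operatorname{div}N_k+\tr N_k,
\]
with equality at $f=h_k$. The inequality extends to every $f\in\HH$, because $\Phi(f)\le\Phi(f_s)$ and $f_s\to f$ as $s\to0$. On the $j$th band, $j\le k$, we have $|G_k|\le C(1+\eps_j\ell_j^{-2})$, and elsewhere $G_k=1$. Thus, for large $k$,
\[
\|G_k\|^2\le C\Big(1+\sum_{j\le k}a_j\ell_j^{-4}\Big)\le Ca_k\ell_k^{-4},
\]
and therefore
\begin{equation}\label{eq:tangent}
\Phi(f)\le\Phi(h_k)+C\sqrt{a_k}\,\ell_k^{-2}\|f-h_k\|\qquad\text{for all }f\in\HH.
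\end{equation}

\paragraph{The risk.}
Let $n_k\le n<n_{k+1}$, so that $\mu_n\ge\kappa M^{-4}\ell_k^4$. Put $p=T_{\mu_n}h$ and $t=\|p-h\|$. By \eqref{eq:tail}--\eqref{eq:tangent},
\[
\Phi(h_{k-1})-\Phi(p)\ge(c_1-C_1M^{-2})a_k-C\sqrt{a_k}\,\ell_k^{-2}t.
\]
On the other hand, Lemma~\ref{lem:basic}(iii) gives
\[
\Phi(h_{k-1})-\Phi(p)\le\mu_n^{-1}t\,\|h_{k-1}-h\|\le CM^4\sqrt{a_k}\,\ell_k^{-2}t.
\]
Fix $M$ so that also $C_1M^{-2}\le c_1/2$. Then $t^2\ge ca_k\ell_k^4$. By \eqref{eq:proxrisk} and \eqref{eq:ak}, for all large $k$,
\[
\Ri_n(K)\ge(ca_k-Cn_k^{-\alpha})\ell_k^4\ge\beta_{n_k}\ge\beta_n.
\]
This proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:design}}

In this proof $r=\lambda^{1/4}$, and $\tau\in(0,1/4)$ is a small number to be fixed in terms of $d$. Until then, constants do not depend on $\tau$.

\paragraph{The design.}
Choose $m\asymp r^{-D}=\sqrt n$ points $u_j$ such that the caps $\pi_{u_j}(U_r)$ are disjoint. We call $\pi_{u_j}(U_{\tau r})$ the $j$th core. Among the points at distance at least $\tau^{-1}n^{-1/D}$ from all the cores, take a maximal $\tau^{-1}n^{-1/D}$-separated set. It has $n_0\le C\tau^Dn\le n/2$ points.

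Divide the remaining $n-n_0$ points as equally as possible among the cores. Within each core, place them successively in the chart $U_{\tau r}$, each as far as possible from its predecessors. By volume comparison, their separation and covering radius are both of order $\tau r(m/n)^{1/D}\asymp\tau n^{-1/D}$. Let $\sigma\asymp\tau n^{-1/D}$ be a common lower bound for these separations. Once $\tau$ is fixed, the design has the required separation and covering radius. Put
\[
R^2=\E\|\hat h-1\|^2+\E\|\hat h-1\|_n^2.
\]

\paragraph{A fit close to the ball has small correlation with the noise.}
By (F1), the $n_0$ outer points contribute at most $Cn_0^{1-2/D}/n\le C\tau^2\lambda$ to $\E Z_n(\hat h)$.

Let $b_j^2$ be the mean square over $U_{2\tau r}$ of the convex function $F_j=\hat h^{u_j}-1$. By the interior estimates for convex functions \citep[Section~6.3]{EG}, on $U_{\tau r}$ this function is bounded by $Cb_j$ and is $Cb_j/(\tau r)$-Lipschitz. On $U_{2\tau r}$ we have $|F_j|\le2|\hat h-1|\circ\pi_{u_j}+C\tau^2r^2$, so
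\[
\frac1m\sum_jb_j^2\le C\tau^4\lambda+C\tau^{-D}\|\hat h-1\|^2.
\]
For $X_i=\pi_{u_j}(y_i)$ in the $j$th core, $\hat h(X_i)=t_i+t_iF_j(y_i)$, where $t_i=(1+|y_i|^2)^{-1/2}$ is deterministic. The terms $\xi_it_i$ have mean zero. By (F1), the sum of $\xi_it_iF_j(y_i)$ over the core is at most $b_jS_j$, where $\E S_j^2\le C(n/m)^{2-4/D}$. Since $(m/n)^{2/D}\asymp\sqrt\lambda$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:little}
\E Z_n(\hat h)\le C\tau^2\lambda+C\tau^{-D/2}\sqrt\lambda\,R.
\end{equation}

\paragraph{Moving curvature into the cores gives larger correlation.}
Fix $\chi_0\in C_c^\infty(U_1)$ equal to one on $U_{1/2}$, and let
\[
\psi(y)=c_2\,r\,\chi_0(y/r)\sqrt{|y|^2+\tau^2r^2}.
\]
This function is convex on $U_{r/2}$, with $\nabla^2\psi\succeq c\tau^{-1}I$ on $U_{2\tau r}$. Outside $U_{r/2}$ we have $|\nabla^2\psi|\le1/2$ if $c_2$ is small. Let $f=1$ off the caps $\pi_{u_j}(U_r)$, and on the $j$th cap set
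\[
f^{u_j}(y)=\sqrt{1+|y|^2}+\psi(y)+\frac{c_3\sigma^2}{\tau}\sum_{X_i\text{ in core }j}\operatorname{sign}(\xi_i)\,\chi_0\Big(\frac{2(y-y_i)}{\sigma}\Big).
\]
The bumps have disjoint supports in $U_{2\tau r}$. For small $c_3$ and large $n$, it follows that $f\in\HH(2)$ and $\|f-1\|_\infty\le C\sqrt\lambda$. Moreover, $\E Z_n(f)\ge c\sigma^2/\tau\ge c\tau\lambda$.

The first-order condition for $\hat h$ gives
\[
Z_n(f)-Z_n(\hat h)\le\langle\hat h-1,f-\hat h\rangle_n\le\|\hat h-1\|_n\|f-1\|_n.
\]
Together with \eqref{eq:little}, this yields $c\tau\lambda\le C\tau^2\lambda+C\tau^{-D/2}\sqrt\lambda R$. Fixing a small $\tau$, we obtain $R^2\ge c\lambda$.

\paragraph{The two losses.}
Let $v=\hat h-1$. Along great circles $v''\ge-\hat h\ge-2$, so $v$ is $C\|v\|_\infty^{1/2}$-Lipschitz. The Voronoi cells of the design have measure of order $1/n$ and diameter at most $C\sqrt\lambda$. Hence
\[
\|v\|^2\le C\|v\|_n^2+C\lambda\|v\|_\infty,\qquad\|v\|_n^2\le C\|v\|^2+C\lambda\|v\|_\infty.
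\]
With \eqref{eq:crude}, this gives the upper bound for both losses. Lemma~\ref{lem:basic}(ii) then gives $\E\|v\|_\infty\to0$. Consequently, $R^2\ge c\lambda$ implies the lower bound for each loss.\qed

\subsection{Proof of Lemma~\ref{lem:width}}\label{sec:width}

We first study a flat model. Attach independent $N(0,1)$ marks $\xi_x$ to the points $x$ of a Poisson process of intensity $\nu$ on $\R^D$, and write $Z^\nu(v)=\sum_x\xi_xv(x)$.

\begin{definition}
For $A\succ0$ and $b>0$, let $\Gamma_\nu(A,b)$ be the supremum of the numbers $t$ for which there is a continuous function $w$ on $\R^D$, depending measurably on the marked process, such that
\begin{equation}\label{eq:adm}
|w|\le b,\qquad\nabla^2w\succeq-A,\qquad\E Z^\nu(\chi w)=t\int\chi\quad\text{for all }\chi\in C_c(\R^D).
\end{equation}
Put $\gamma(b)=\Gamma_1(I,b)$.
\end{definition}

The function $\gamma$ is nondecreasing, and $0\le\gamma(b)\le b$. Let $a=(\det A)^{1/D}$. Substituting $x=\nu^{1/D}a^{-1/2}A^{1/2}y$ and dividing $w$ by $a\nu^{-2/D}$ shows that
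\begin{equation}\label{eq:scaling}
\Gamma_\nu(A,b)=\nu^{1-2/D}a\,\gamma(\nu^{2/D}b/a).
\end{equation}
In the next three lemmas, $r>0$ and $\delta\in(0,1/2)$ are free parameters.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\Lambda$ be a finite measure with values in the symmetric matrices and total mass $|U_r|A$, where $A\succ0$. Let $\V$ be a class of continuous functions that vanish off $U_r$ and satisfy $|v|\le b$ and $\nabla^2v\succeq-\Lambda$ on $\R^D$. Then
\[
\E\sup_{v\in\V}Z^\nu(v)\le|U_r|\,\Gamma_\nu(A,b).
\]
\end{lemma}

\begin{proof}
We may assume that $\V$ is finite. For $z\in\R^D$, let $v_z$ be the first maximizer of $Z^\nu(v(\cdot-z))$ over $\V$, and set
\[
w(x)=\frac1{|U_r|}\int v_z(x-z)\,dz.
\]
Then $|w|\le b$. The integral of all translates of $\Lambda$ is $|U_r|A$ times Lebesgue measure, so $\nabla^2w\succeq-A$. By stationarity and Fubini's theorem,
\[
\E Z^\nu(\chi w)=\frac1{|U_r|}\int\E Z^\nu\big(\chi(\cdot+z)v_0\big)\,dz=\frac{\E Z^\nu(v_0)}{|U_r|}\int\chi.\qedhere
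\]
\end{proof}

From now on $\chi\in C_c^\infty(U_r)$ is radial, takes values in $[0,1]$, equals one on $U_{(1-\delta)r}$, and satisfies $|\nabla^j\chi|\le C(\delta r)^{-j}$ for $j=1,2$.

\begin{lemma}[Cutoff]\label{lem:cut}
Let $A\succeq0$. If $w$ is continuous, $|w|\le2\delta^4r^2$ and $\nabla^2w\succeq-A$ on $U_{2r}$, then
\[
\nabla^2(\chi w)\succeq-\big(A+C_0\delta(1+|A|)I\big)\one_{U_r}.
\]
\end{lemma}

\begin{proof}
At a point $x\in U_r$ of differentiability, $w(x+y)\ge w(x)+\langle\nabla w(x),y\rangle-|A||y|^2/2$ for $|y|\le r$. Taking $|y|=\delta^2r$ gives $|\nabla w(x)|\le4\delta^2r(1+|A|)$. Now use
\[
\nabla^2(\chi w)=\chi\nabla^2w+\nabla\chi\otimes\nabla w+\nabla w\otimes\nabla\chi+w\nabla^2\chi.\qedhere
\]
\end{proof}

\begin{lemma}[Doubling]\label{lem:double}
For all $b>0$, $\gamma(2b)\le\gamma(b)+Cb^{1-D/4}$. Consequently, $\kappa_0:=\lim_{b\to\infty}\gamma(b)$ lies in $(0,\infty)$, and
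\begin{equation}\label{eq:rate}
\kappa_0-Cb^{-1/4}\le\gamma(b)\le\kappa_0\qquad\text{for all }b>0.
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta$ so small that $\vartheta:=1+2C_0\delta\le2$, and take $r$ with $\delta^4r^2\ge b$. Let $\V$ consist of the continuous functions that vanish off $U_r$ and satisfy $|v|\le2b$ and $\nabla^2v\succeq-\vartheta I\one_{U_r}$. If $w$ satisfies \eqref{eq:adm} for $(I,2b)$, then $\chi w\in\V$ by Lemma~\ref{lem:cut}. Thus
\begin{equation}\label{eq:d1}
(1-\delta)^D|U_r|\,\gamma(2b)\le\E\sup_{v\in\V}Z^1(v).
\end{equation}

For $v\in\V$, the function $v+|x|^2$ is convex and bounded by $Cr^2$ on $U_{2r}$, and hence is $Cr$-Lipschitz on $U_r$. By (F1), there is a uniform $b$-net $\N\subset\V$ with $1+\log|\N|\le C(r^2/b)^{D/2}$. For $g\in\N$, let
\[
V_g=\sup\{Z^1(v):v\in\V,\ \|v-g\|_\infty\le b\}.
\]
The differences $v-g$ in this definition satisfy $\nabla^2(v-g)\succeq-(\vartheta I\one_{U_r}+\nabla^2g)$. Since $g$ is semiconvex with compact support, $\nabla^2g$ is a finite measure of total mass zero. As $\E Z^1(g)=0$, Lemma~\ref{lem:avg} and \eqref{eq:scaling} give
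\begin{equation}\label{eq:d2}
\E V_g\le|U_r|\,\Gamma_1(\vartheta I,b)\le\vartheta|U_r|\,\gamma(b).
\end{equation}

Let $N$ be the number of Poisson points in $U_r$. Given $N$, fact (F2) applies to each $V_g$. Also $\E[V_g\mid N]$ is a $2b$-Lipschitz function of $N$. Therefore
\begin{equation}\label{eq:d3}
\E\max_{g\in\N}(V_g-\E V_g)\le Cb\sqrt{|U_r|(1+\log|\N|)}\le C|U_r|\,b^{1-D/4}.
\end{equation}
The supremum in \eqref{eq:d1} equals $\max_gV_g$. Combine \eqref{eq:d1}--\eqref{eq:d3}, divide by $|U_r|$, and let $\delta\to0$. This proves the first claim.

Summing over $b,2b,4b,\dots$ gives $\kappa_0<\infty$ and $\kappa_0-\gamma(b)\le Cb^{1-D/4}$. This implies \eqref{eq:rate} for $b\ge1$, and $\gamma\ge0$ implies it for $b<1$. Finally, Lemma~\ref{lem:avg} applied to $\{v,-v\}$, for a nonzero smooth bump $v$ with $|\nabla^2v|\le1$, shows that $\kappa_0>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
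We return to the scales \eqref{eq:scales}, for which $\eta=\delta^4r^2$ and $r/s=\delta$. Put
\[
\kappa=\omega^{2/D}\kappa_0,\qquad\nu=n/\omega,\qquad q=|U_r|/\omega,\qquad\Cp(u)=\pi_u(U_r).
\]
Then $n^{-1}|U_r|\nu^{1-2/D}\kappa_0=q\kappa\lambda$.

\emph{Comparison with the flat model.}
In the chart $\pi_u$, the density of $\PP$ is $\omega^{-1}(1+|y|^2)^{-d/2}$. So the part of one observation that falls in $U_r$ can be coupled with a Poisson process of intensity $1/\omega$ on $U_r$, with $O(r^{D+2})$ unmatched points in expectation. Superpose $n$ independent copies of this coupling, giving matched points the same mark. Note also that $v^u=(1+O(r^2))\,v\circ\pi_u$ on $U_r$. Hence, for any class $\V$ of continuous functions that are bounded by $\eta$ and vanish off $\Cp(u)$,
\begin{equation}\label{eq:poisson}
\Big|\E\sup_{v\in\V}Z_n(v)-\frac1n\E\sup_{v\in\V}Z^\nu(v^u)\Big|\le C\eta r^{D+2}\le Cq\lambda\delta.
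\end{equation}

\emph{Freezing the Hessian.}
Let $g=f_s$ and $A=A_g(u)$, and let $o=o(u)$ be as in Lemma~\ref{lem:smooth}. Define the following functions of $u$:
\[
\eps=o+C_0\delta(1+|A|+o),\qquad a_\pm=\det(A\pm\eps I)^{1/D},
\]
where $a_-=0$ unless $A-\eps I\succ0$. By Lemmas~\ref{lem:smooth} and~\ref{lem:basic}(i),
\[
\int|A|\,d\PP\le C,\qquad\int\eps\,d\PP\le C\delta,\qquad\int a_-^D\,d\PP\le C.
\]
Comparing products of eigenvalues gives $a_+-a_-\le C\eps^{1/D}(|A|+\eps)^{1-1/D}$. By H\"older's inequality,
\begin{equation}\label{eq:apm}
\Big|\int a_\pm\,d\PP-\Phi(g)\Big|\le C\delta^{1/D}.
\end{equation}

\emph{Upper bound.}
Let $\chi_u=\chi\circ\pi_u^{-1}$, extended by zero. By symmetry, $\int\chi_u(x)\,d\PP(u)$ is a constant $q_1=(1+O(\delta))q$. Hence
\[
W(g)\le\frac1{q_1}\int\E\sup_{v\in\V(g)}Z_n(\chi_uv)\,d\PP(u).
\]
For $v\in\V(g)$ we have $|v^u|\le2\eta$ and $\nabla^2v^u\succeq-(A+oI)$ on $U_{2r}$. By Lemma~\ref{lem:cut}, $\nabla^2(\chi v^u)\succeq-(A+\eps I)\one_{U_r}$. Lemma~\ref{lem:avg}, together with \eqref{eq:scaling}, \eqref{eq:rate} and \eqref{eq:poisson}, bounds the integrand by $q\lambda(\kappa a_++C\delta)$. Now \eqref{eq:apm} gives $W(g)\le\kappa\lambda\Phi(g)+C\lambda\delta^{1/D}$.

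\emph{Lower bound.}
Let $\V_u$ consist of the functions in $\V(g)$ with compact support in $\Cp(u)$. Suppose that $a_->0$ and that $w$ satisfies \eqref{eq:adm} for $(A-\eps I,\eta)$. By Lemma~\ref{lem:cut},
\[
\nabla^2(\chi w)\succeq-(A-oI)\one_{U_r}\succeq-\one_{U_r}\nabla^2g^u.
\]
So $\chi w=v^u$ for some $v\in\V_u$. Since $\nu^{2/D}\eta\asymp\delta^{-2}$, equations \eqref{eq:scaling}, \eqref{eq:rate} and \eqref{eq:poisson} give
\begin{equation}\label{eq:caplow}
\E\sup_{v\in\V_u}Z_n(v)\ge q\lambda\big(\kappa a_--C\delta^{1/2}(1+a_-^{5/4})\big).
\end{equation}
This also holds when $a_-=0$, because $0\in\V_u$.

It remains to combine the caps. Let $q_2=\PP(\Cp(u))\le q$. Given a measurable family $v_u\in\V_u$, put
\[
v=\frac1{q_2}\int v_u\,d\PP(u).
\]
Each point lies in $\Cp(u)$ for a set of centers $u$ of measure $q_2$, so $\|v\|_\infty\le\eta$. The homogeneous extensions satisfy $\nabla^2v_u\succeq-\one\{x/|x|\in\Cp(u)\}\nabla^2g$ on $\R^d\setminus\{0\}$. Integrating in $u$ gives $\nabla^2v\succeq-\nabla^2g$, so $v\in\V(g)$.

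To choose the $v_u$ measurably, fix a sequence of functions, starting with $0$, whose intersection with each $\V_u$ is dense in $\V_u$. Such a sequence exists because every compact subset of $\Cp(u)$ lies in a closed cap inside $\Cp(u)$ taken from a fixed countable family. Let $v_u$ maximize $Z_n$ among those of the first $N$ terms that belong to $\V_u$, and let $N\to\infty$. By monotone convergence,
\[
W(g)\ge\frac1{q}\int\E\sup_{v\in\V_u}Z_n(v)\,d\PP(u).
\]
With \eqref{eq:caplow} and \eqref{eq:apm}, this gives $W(g)\ge\kappa\lambda\Phi(g)-C\lambda\delta^{1/D}$.
\end{proof}

\subsection{Reduction to bounded sets}\label{sec:reduction}

Under the uniform design, with probability at least $1-Ce^{-cn}$, every cap of radius $1/6$ contains at least $cn$ design points. This follows from Hoeffding's inequality for a fixed finite family of smaller caps. For the designs of Theorem~\ref{thm:design}, it holds for all large $n$.

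Suppose that this property holds and that $\|\hat h_n-h\|_\infty>1$. The segment from $h$ to $\hat h_n$ contains a function $f\in\HH(2)$ with $\|f-h\|_\infty=1$, and $J_n(f)\ge J_n(h)$ by concavity. As $f-h$ is $3$-Lipschitz, $|f-h|\ge1/2$ on a cap of radius $1/6$. Therefore
\[
2\sup_{g\in\HH(2)}|Z_n(g)|\ge\tfrac12\|f-h\|_n^2\ge c.
\]
By (F1) and Gaussian concentration, this has probability at most $Ce^{-cn}$.

So, outside an event of probability $Ce^{-cn}$, we have $\|\hat h_n-h\|_\infty\le1$ and $\hat h_n$ maximizes $J_n$ over $\HH(2)$. There we set $\hat h=\hat h_n$. On the exceptional event we let $\hat h$ be any measurable maximizer over $\HH(2)$. Then $\Ri_n(K)$ differs from $\E\|\hat h-h\|_{\QQ}^2$ by at most $Ce^{-cn}$, and the left side of \eqref{eq:prox} is at most $\E\|\hat h-T_{\mu_n}h\|_{\QQ}^2+Ce^{-cn}$.

\appendix
\section{Auxiliary results and basic facts}

\begin{lemma}\label{lem:basic}
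Let $h\in\HH(1)$ and $\mu>0$.
\begin{enumerate}
\item[(i)] The functional $\Phi$ is concave, rotation invariant, and upper semicontinuous under uniform convergence. For $f\in\HH(R)$,
\[
0\le\Phi(f)\le\frac1D\int\tr A_f\,d\PP\le\int f\,d\PP,\qquad\int\det A_f\,d\PP\le R^D.
\]
\item[(ii)] For every $f\in\HH$, $\min\{1,\|f-h\|_\infty\}^{D+2}\le C\|f-h\|^2$.
\item[(iii)] The functional $J(f)=\mu\Phi(f)-\frac12\|f-h\|^2$ has a unique maximizer $p$ on $\HH$. For every $f\in\HH$,
\[
\mu\big(\Phi(f)-\Phi(p)\big)\le\langle p-h,f-p\rangle\le\|p-h\|\,\|f-h\|,\qquad J(p)-J(f)\ge\tfrac12\|f-p\|^2.
\]
Moreover, $\|p-h\|^2\le\mu(1+\|p-h\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rotation invariance is clear, and concavity is Minkowski's determinant inequality. The function $\tr A_f$ is the density of the absolutely continuous part of the nonnegative measure $\Delta_{\Sd}f+Df$. With the AM--GM inequality, this gives the first chain of bounds.

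We use three classical facts about the surface area measure $S_K$ \citep[see][]{Sch}. It is weakly continuous in $K$, its total mass is monotone under inclusion, and its absolutely continuous part has density $\det A_{h_K}$ with respect to spherical Lebesgue measure. The last two give the bound on $\int\det A_f\,d\PP$. The AM--GM inequality and Lusin's theorem give
\[
\Phi(h_K)=\inf_{\psi}\Big\{\frac1{D\omega}\int\psi^{D-1}\,dS_K+\frac{D-1}{D}\int\psi^{-1}\,d\PP\Big\},
\]
where $\psi$ ranges over positive continuous functions. An infimum of continuous functionals is upper semicontinuous. This is the argument of \citet{Lut} for affine surface area.

(ii) Let $t=\|f-h\|_\infty$. If $t\le1$, then $f-h$ is $3$-Lipschitz, so $|f-h|\ge t/2$ on a cap of radius $t/6$. If $t>1$, apply this to $h+(f-h)/t$.

(iii) By (i), a maximizing sequence is bounded in $L^2(\PP)$. It is then uniformly bounded, since $h_L\ge\langle x,\cdot\rangle$ for every $x\in L$. Blaschke's selection theorem and upper semicontinuity give a maximizer $p$. Compare $p$ with $p+t(f-p)$, use the concavity of $\Phi$, and let $t\downarrow0$. This gives the first inequality. The second follows from $\langle p-h,f-p\rangle=\langle p-h,f-h\rangle-\|p-h\|^2$. Expanding $\|f-h\|^2$ about $p$ gives the bound on $J(p)-J(f)$, and hence uniqueness. Taking $f=h$ in the first inequality gives $\|p-h\|^2\le\mu\Phi(p)\le\mu(1+\|p-h\|)$.
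\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $g$ is a uniform limit of convex combinations of rotations of $f$. So $\Phi(g)\ge\Phi(f)$ by Lemma~\ref{lem:basic}(i). This argument applies to every $f\in\HH$.

For a finite $\V\subset\V(f)$, let $v_\theta$ be the first maximizer of $Z_n(v\circ\theta)$ over $\V$. The function $w=\int(v_\theta\circ\theta)\varrho(\theta)\,d\theta$ belongs to $\V(g)$. The design is rotation invariant in law, so $\E Z_n(w)=\E\max_{v\in\V}Z_n(v)$. This proves $W(g)\ge W(f)$.

For the other two claims we may assume that $f$ is smooth, because for fixed $s$ the map $f\mapsto f_s$ is continuous from the uniform norm to $C^2$. We identify $f$ and $g$ with their homogeneous extensions. By Lemma~\ref{lem:basic}(i), $\int|\nabla^2f|\,d\PP\le C$.

Write $\theta$ in the support of $\varrho$ as $e^E$, with $E$ skew-symmetric and $|E|\le Cs$. The second derivative of $t\mapsto f(e^{tE}u)$ is at most $Cs^2(1+|\nabla^2f(e^{tE}u)|)$ in absolute value. Hence
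\[
\int|f(\theta u)+f(\theta^{-1}u)-2f(u)|\,d\PP(u)\le Cs^2.
\]
By the symmetry of $\varrho$, $\int|f-g|\,d\PP\le Cs^2$. Since also $\|f-g\|_\infty\le2s$, we get $\|f-g\|^2\le Cs^3$.

Finally, for $|y|\le2r$ write $\pi_u(y)=\sigma u$, where $\sigma\in SO(d)$ and $|\sigma-I|\le Cr\le s$. Homogeneity and a change of variables give
\[
\nabla^2g(u+y)=\frac1{\sqrt{1+|y|^2}}\;\sigma\Big(\int\theta^{\top}\nabla^2f(\theta u)\,\theta\;\varrho(\theta\sigma^{-1})\,d\theta\Big)\sigma^{\top}.
\]
Subtracting the same formula for $y=0$ and using the bounds on $\varrho$, we obtain
\[
o(u)\le C\,\frac rs\,s^{-m_d}\int_{|\theta-I|\le2s}|\nabla^2f(\theta u)|\,d\theta.
\]
Integration in $u$ gives $\int o\,d\PP\le Cr/s$.
\end{proof}

\end{document}
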